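# An Elementary Proof of Oscillation and Learning in a Three-Node Recurrent Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the two principal theorems of Townley et al. (2000) on a 3-node recurrent neural network with triggering function tanh. If the weights satisfy $w_1^*<0\le w_2^*$ and $27{w_1^*}^2>4{w_2^*}^3$, then every solution converges either to the origin or to a nontrivial periodic orbit. This region of weights contains the original one. The proof compares successive extrema of one neuron, and uses neither a Poincaré-Bendixson theorem nor the Jordan curve theorem. We then show that, if the teaching network approaches a nontrivial periodic orbit, the learning algorithm converges exponentially from every initial condition. The rate is independent of the learner's initial data, and the prefactor is polynomial in the initial error.

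**Keywords:** Recurrent neural networks, Periodic orbits, Competitive systems, Learning systems.

## 1 Introduction

A recurrent neural network (RNN) which is to learn a motion by repetition must be able both to sustain an oscillation and to find the weights which produce it. Townley et al. (2000) established both properties for a 3-node network. Their main dynamical result, Theorem 3.4, says that for an explicit set of weights every orbit outside the stable manifold of the origin approaches a periodic orbit. Their Theorem 4.1 says that a second network can learn such an orbit exponentially fast. We reprove both theorems. Most of the difficulty lies in the first, on which three lines of earlier work bear.

The first line is local. Ruiz et al. (1998) studied the same network by bifurcation and perturbation methods, and obtained approximate periodicity on long but finite time intervals.

The second line, followed by Townley et al., applies the Poincaré-Bendixson theorem for 3-dimensional competitive systems, see Hirsch (1990) and Smith (1995). The application is brief, but the theorem is substantial. One proves that limit sets are unordered, embeds them in a planar Lipschitz flow, and applies planar theory and chain recurrence. An annulus of periodic orbits must then be excluded, and so must limit sets which contain the equilibrium. Niu and Wang (2018) give an account of the equilibrium-free case.

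The third line uses sign variations and cones of rank two, see Mallet-Paret and Smith (1990) and, for an expository treatment, Sontag (2026). Katz et al. (2024, 2025) obtain convergence to periodic orbits in this setting by keeping solutions away from the equilibrium. They too invoke a Poincaré-Bendixson theorem for the final step.

In this paper we work directly with one solution. All three neurons have the same decay rate, and this gives the following estimate: if two solutions agree in their first two components at time $T$, then they approach each other like $e^{-t}$ up to time $T$. Now consider the amplitudes of the successive swings of the first neuron. If they are eventually monotone, they converge. If they are not, then the intermediate value theorem shows that, at arbitrarily late times, the solution agrees in two components with a shifted copy of its negative. In each case the estimate produces a periodic orbit. Beyond calculus and linear algebra, we need only the basic existence and continuous dependence theorems for differential equations.

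Several ingredients have precedents. The cone is the one used by Townley et al., who also use the fact that it contains the stable eigenvector. Separation of ordered solutions in backward time underlies the carrying simplex of Hirsch (1988), and R. A. Smith (1980) used exponentially weighted estimates to reduce dynamics to a plane. Comparison of arcs in a phase plane, according to whether they cross, is familiar from Kaplan and Yorke (1975). Rescaling near an equilibrium is also a standard device. Our contribution is a combination of these ideas which, for this network, replaces the general theory.

Section 2 describes the networks. Section 3 proves convergence to periodic orbits and Section 4 proves convergence of the learning algorithm. Section 5 comments on two points where the original statements need care.

## 2 The two networks

Write $\sigma=\tanh$, and let $\|\cdot\|$ denote the Euclidean norm or the induced matrix norm. The *Teaching Network* is

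$$
\begin{aligned}
\dot z_1&=-z_1+\sigma(z_2),\\
\dot z_2&=-z_2+\sigma(z_3),\\
\dot z_3&=-z_3+w_1^*\sigma(z_1)+w_2^*\sigma(z_2),\qquad z(0)=z_0 .
\end{aligned}\tag{1}
$$

The *Learning RNN*, together with its adaptation law, is

$$
\begin{aligned}
\dot x_1&=-x_1+\sigma(x_2),\\
\dot x_2&=-x_2+\sigma(z_3),\\
\dot x_3&=-x_3+w_1\sigma(x_1)+w_2\sigma(x_2),\\
\dot w_i&=-(x_3-z_3)\,\sigma(x_i),\qquad i=1,2 .
\end{aligned}\tag{2}
$$

We shall use the following properties of (1) freely.

- The right hand side is globally Lipschitz, so solutions exist on $\mathbb R$.
- Since $\sigma$ is bounded, each solution satisfies $\|z(t)\|\le R$ for all $t\ge0$ and some $R$.
- Since $\sigma$ is odd, $-z$ is a solution whenever $z$ is.
- Since $\sigma$ is injective, the first two equations show that $z$ is constant whenever $z_1$ is.

We denote by $\omega(z_0)$ the $\omega$-limit set of $z_0$, and by $\mathcal W^s(0)$ the set of those $z_0$ for which $z(t)\to0$ as $t\to\infty$.

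## 3 Convergence to periodic orbits in the Teaching Network

Put $a=-w_1^*$ and $b=w_2^*$. The standing assumption of Lemmas 3.2–3.4 is

$$
a>0,\qquad b\ge0,\qquad 27a^2>4b^3 . \tag{3}
$$

The Jacobian of (1) at the origin is $N-I$, where

$$
N=\begin{pmatrix}0&1&0\\0&0&1\\-a&b&0\end{pmatrix},\qquad p(s):=\det(sI-N)=s^3-bs+a .
$$

By (3), $p$ has negative discriminant and $p(0)>0$. Hence its only real root is a negative number $-r$, and $p>0$ on $[0,\infty)$. The roots sum to zero, so the other two are $\mu=r/2+i\nu$ and $\bar\mu$, with $\nu>0$. A root $s$ has eigenvector $(1,s,s^2)^T$.

**Definition 3.1** Let $K$ be the set of $v\in\mathbb R^3$ for which the numbers $v_1,-v_2,v_3$ are all non-negative or all non-positive.

In particular, $K$ contains every $v$ with $v_1=0$ and $v_2v_3\le0$. Our first lemma is the estimate described in the Introduction.

**Lemma 3.2** *Let $d$ be the difference of two solutions of (1), or the derivative of a solution. If $d(T)\in K$, then $e^t\|d(t)\|$ is non-increasing on $(-\infty,T]$.*

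**Proof** In both cases $\dot d=-d+N(c_1d_1,c_2d_2,c_3d_3)^T$, where the $c_i(t)>0$ are continuous, being values or averages of $\sigma'$. Replacing $d$ by $-d$ if necessary, we may assume that

$$
\xi(s):=e^{T-s}\big(d_1(T-s),\,-d_2(T-s),\,d_3(T-s)\big)^T
$$

has non-negative components at $s=0$. With the $c_i$ evaluated at $T-s$,

$$
\xi_1'=c_2\xi_2,\qquad \xi_2'=c_3\xi_3,\qquad \xi_3'=ac_1\xi_1+bc_2\xi_2 .
$$

All coefficients are non-negative, so all Picard iterates are non-negative for $s\geq0$. Thus each $\xi_i$ is non-negative, and hence non-decreasing, on $[0,\infty)$. □

**Lemma 3.3** *If a solution of (1) satisfies $\dot z_1=0$, $\dot z_2\ge0$ and $\dot z_3\ge0$ at some time, then $z_1<0$ or $z=0$ at that time. In particular, the origin is the only equilibrium.*

**Proof** The hypotheses say that

$$
z_1=\sigma(z_2),\qquad z_2\le\sigma(z_3),\qquad z_3\le bz_1-a\sigma(z_1).
$$

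If $z_1=0$, they force $z=0$. Suppose that $z_1>0$, so that $z_1\le z_2\le z_3$, and put $\kappa=z_1/\sigma(z_1)$. Since $s/\sigma(s)$ increases on $(0,\infty)$,

$$
z_2\ge\kappa\sigma(z_2)=\kappa z_1,\qquad z_3\ge\kappa\sigma(z_3)\ge\kappa z_2\geq\kappa^2z_1 .
$$

The third hypothesis now gives $\kappa^2\le b-a/\kappa$, that is $p(\kappa)\le0$, which is impossible. For the last assertion, apply the first to an equilibrium and to its negative. □

Next we show that the first neuron swings from one sign to the other in bounded time.

**Lemma 3.4** *Let $z_0\notin\mathcal W^s(0)$. There are $H>0$ and times $0\le t_1<t_2<\cdots$, tending to infinity, such that the $t_k$ are consecutive zeros of $\dot z_1$ and*

$$
t_{k+1}-t_k\le H,\qquad A_k:=(-1)^kz_1(t_k)>0 .
$$

**Proof** If $\dot z(T)\in K$ for arbitrarily large $T$, then Lemma 3.2 gives $\|\dot z(t)\|\le e^{-t}\|\dot z(0)\|$ for all $t\ge0$. The solution then converges to an equilibrium, which must be the origin. Hence there is $T_0\ge0$ such that $\dot z(t)\notin K$, and in particular $\dot z(t)\ne0$, for all $t\ge T_0$.

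At a zero $t\ge T_0$ of $\dot z_1$ we therefore have $\dot z_2\dot z_3>0$. Lemma 3.3, applied to $z$ or $-z$, gives $z_1\dot z_2<0$. Since $\ddot z_1=\sigma'(z_2)\dot z_2$ at this time, $z_1\ddot z_1<0$. So these zeros are isolated, and they are alternately negative minima and positive maxima of $z_1$. It remains to show that every sufficiently long subinterval of $[T_0,\infty)$ contains one.

Suppose not. For each $m\in\mathbb N$, take an interval of length $2m^2$ in $[T_0,\infty)$ on which $\dot z_1\ne0$, and cut it into $m$ equal pieces. Since $z_1$ is monotone there, it varies by at most $2R/m$ on one of the pieces, say $[s_m-m,s_m+m]$. Pass to a subsequence along which $z(s_m)$ and $\dot z(s_m)/\|\dot z(s_m)\|$ converge.

Then $z(s_m+\cdot)$ converges locally uniformly to a solution with constant first component. This limit is an equilibrium, and so it is zero. Consequently the functions $\dot z(s_m+\cdot)/\|\dot z(s_m)\|$, which solve the variational equations along $z(s_m+\cdot)$, converge locally uniformly to a non-zero solution $v$ of $\dot v=(N-I)v$. By construction, $v_1$ does not take both signs, and $v(0)$ is not in the interior of $K$. However,

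$$
e^tv(t)=\alpha e^{-rt}(1,-r,r^2)^T+\operatorname{Re}\big(\gamma e^{\mu t}(1,\mu,\mu^2)^T\big)
$$

for some $\alpha\in\mathbb R$ and $\gamma\in\mathbb C$. If $\gamma\neq0$, then $v_1$ takes both signs for large $t$. If $\gamma=0$, then $v(0)$ is in the interior of $K$. Either way we have a contradiction. □

**Theorem 3.5** *Suppose that $w_1^*<0\le w_2^*$ and $27{w_1^*}^2>4{w_2^*}^3$. Then, for every $z_0\notin\mathcal W^s(0)$, the set $\omega(z_0)$ is a nontrivial periodic orbit of (1), symmetric about the origin.*

**Proof** Take $t_k$, $A_k$ and $H$ from Lemma 3.4. In (i) and (ii) we find increasing times $\theta_k\to\infty$ such that

$$
\sup_k(\theta_{k+1}-\theta_k)<\infty\qquad\text{and}\qquad(-1)^kz(\theta_k)\ \text{converges}. \tag{4}
$$

In (iii) we deduce the theorem from (4).

(i) *Suppose that $(A_k)$ is eventually monotone.* Being bounded, it converges. The bounded sequence $P_k=(-1)^kz(t_k)$ has first two components $A_k$ and $\sigma^{-1}(A_k)$, because $\dot z_1(t_k)=0$. So any two of its limit points $P,Q$ agree in their first two components, and $P-Q\in K$.

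The solutions starting at $P$ and $Q$ are limits of the functions $(-1)^kz(t_k+\cdot)$ along subsequences, so they are bounded by $R$ on all of $\mathbb R$. Lemma 3.2 gives $\|P-Q\|\le2Re^t$ for every $t\le0$. Hence $P=Q$, and (4) holds with $\theta_k=t_k$.

(ii) *Suppose that $(A_k)$ is not eventually monotone.* Then, for infinitely many $k$, the number $A_{k+1}$ is the largest or the smallest of $A_k,A_{k+1},A_{k+2}$, with ties allowed.

For every $j$, the function $(-1)^{j+1}z_1$ increases strictly from $-A_j$ to $A_{j+1}$ on $[t_j,t_{j+1}]$. Express its derivative as a function of its value. This defines a continuous function

$$
g_j:[-A_j,A_{j+1}]\to[0,\infty)
$$

which vanishes at both endpoints. For $k$ as above, compare $g_k$ and $g_{k+1}$ on their common domain.

- If $A_{k+1}$ is the largest, the common domain is $[-A_k,A_{k+2}]$. Here $g_k$ vanishes at the left end and $g_{k+1}$ at the right end.
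- If $A_{k+1}$ is the smallest, the common domain is $[-A_{k+1},A_{k+1}]$. Here $g_{k+1}$ vanishes at the left end and $g_k$ at the right end.

By the intermediate value theorem, $g_k=g_{k+1}$ at some point. This means that there are $s\in[t_k,t_{k+1}]$ and $h_k\in[0,2H]$ with

$$
z_1(s+h_k)=-z_1(s),\qquad \dot z_1(s+h_k)=-\dot z_1(s).
$$

As $\sigma(z_2)=z_1+\dot z_1$, we also have $z_2(s+h_k)=-z_2(s)$. The difference of the solutions $z(\cdot+h_k)$ and $-z$ therefore lies in $K$ at time $s$, and Lemma 3.2 yields

$$
\|z(t+h_k)+z(t)\|\le2Re^{-t}\qquad\text{for }0\le t\le t_k .
$$

Let $k\to\infty$ along a subsequence on which $h_k$ converges, say to $h$. We obtain

$$
\|z(t+h)+z(t)\|\le2Re^{-t}\qquad\text{for all }t\ge0 .
$$

Since $z(t)\not\to0$, we must have $h>0$. Taking $t=kh$ shows that $(-1)^kz(kh)$ is a Cauchy sequence, so (4) holds with $\theta_k=kh$.

(iii) Let $L$ bound the gaps in (4), and let $y$ be the solution with $y(0)=\lim(-1)^kz(\theta_k)$. Then

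$$
(-1)^kz(\theta_k+t)\to y(t)\qquad\text{uniformly for }t\in[0,L]. \tag{5}
$$

The intervals $[\theta_k,\theta_k+L]$ cover a half-line and $z(t)\not\to0$, so $y(0)\ne0$. If $h$ is a limit point of the gaps $\theta_{k+1}-\theta_k$, then (5) gives $y(h)=-y(0)$. Hence $h>0$ and, by uniqueness, $y(t+h)=-y(t)$ for all $t$.

Thus the orbit $\Gamma$ of $y$ is a nontrivial periodic orbit with $\Gamma=-\Gamma$. By (5), $\omega(z_0)\subset\Gamma$. By (5) with $k$ even, $y(0)\in\omega(z_0)$. Since $\omega(z_0)$ is invariant, it equals $\Gamma$. □

We now recover Theorem 3.4 of Townley et al.

**Corollary 3.6** *Suppose that*

$$
2w_2^*-w_1^*\ge8,\qquad27{w_1^*}^2-4{w_2^*}^3>0,\qquad w_2^*>0 . \tag{6}
$$

*Then $\omega(z_0)$ is a nontrivial periodic orbit for every $z_0\notin\mathcal W^s(0)$. If the first inequality is strict, then the origin is hyperbolic and $\mathcal W^s(0)$ is its one-dimensional stable manifold.*

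**Proof** The second inequality says that $p$ has exactly one real root $-r$, which is simple. The first says that $p(-2)\ge0$. Hence $r\ge2$ and $a=p(0)>0$, so Theorem 3.5 applies. If $p(-2)>0$, then $r>2$. The eigenvalues of $N-I$ are $-1-r$ and $r/2-1\pm i\nu$, so exactly one has negative real part and the other two have positive real part. □

## 4 Exponential convergence of the Learning RNN

In this section $w^*\in\mathbb R^2$ is arbitrary. For $v\in\mathbb R^2$ and a solution $y$ of (1), define

$$
F(v)=\begin{pmatrix}-1&v^T\\-v&0\end{pmatrix}\in\mathbb R^{3\times3},\qquad B_y(t)=\big(\sigma(y_1(t)),\sigma(y_2(t))\big)^T .
$$

For any continuous $v(\cdot)$, the solutions of $\dot\xi=F(v(t))\xi$ satisfy

$$
\tfrac{d}{dt}\|\xi\|^2=-2\xi_1^2 , \tag{7}
$$

so the forward transition matrices have norm at most 1. Let $\Phi_y(t,s)$ be the transition matrix when $v=B_y$.

Townley et al. prove that $\Phi_y$ decays by appealing to a theorem on persistent excitation, of the kind due to Morgan and Narendra (1977). We keep their error equations and their linear independence argument, but replace that theorem by the usual invariance argument over one period.

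**Lemma 4.1** *If $\omega(z_0)$ is a nontrivial periodic orbit, then there are $C>0$ and $\lambda\in(0,\frac12)$ such that $\|\Phi_z(t,s)\|\le Ce^{-\lambda(t-s)}$ for all $t\ge s\ge0$.*

**Proof** Let $\Gamma=\omega(z_0)$ have period $\tau$, and let $y(0)\in\Gamma$. Suppose that $\|\Phi_y(\tau,0)\|=1$. By (7), some non-zero solution $\xi$ has $\xi_1\equiv0$ on $[0,\tau]$. On this interval $\xi_2,\xi_3$ are then constants, not both zero, and

$$
\xi_2\sigma(y_1)+\xi_3\sigma(y_2)\equiv0 .
$$

If $\xi_3=0$, then $y_1\equiv0$. Otherwise $y_1$ is a periodic solution of the scalar autonomous equation $\dot y_1=-y_1-(\xi_2/\xi_3)\sigma(y_1)$, and so is constant. In both cases $y$ is constant, which is false.

Thus $\|\Phi_y(\tau,0)\|<1$ for $y(0)\in\Gamma$. This norm depends continuously on $y(0)$, so it is bounded by some $\rho\in(0,1)$ on a neighbourhood of the compact set $\Gamma$. Hence there is $T_1\geq0$ with $\|\Phi_z(s+\tau,s)\|\le\rho$ for all $s\ge T_1$. Multiplying these bounds gives $\|\Phi_z(t,s)\|\le\rho^{(t-s-T_1)/\tau-1}$ for $t\ge s\ge0$. □

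**Theorem 4.2** *For all initial data, the system (1), (2) has a unique solution on $[0,\infty)$. Suppose that $\omega(z_0)$ is a nontrivial periodic orbit, as is the case when $z$ itself is periodic and non-constant. Then there are $M,\lambda>0$, depending only on $w^*$ and $z_0$, such that for all $x(0)\in\mathbb R^3$ and $w(0)\in\mathbb R^2$*

$$
\|x(t)-z(t)\|+\|w(t)-w^*\|\le M\,E(1+E)\,e^{-\lambda t}\qquad\text{for all }t\ge0, \tag{8}
$$

*where $E=\|x(0)-z_0\|+\|w(0)-w^*\|$.*

**Proof** The equations for $(z,x_1,x_2)$ are globally Lipschitz. Once they are solved, those for $(x_3,w)$ are linear with continuous coefficients. This gives existence and uniqueness.

Subtracting (1) from (2), and using $|\sigma'|\le1$, we find

$$
|x_2-z_2|\le Ee^{-t},\qquad|x_1-z_1|\le E(1+t)e^{-t}.
$$

So $\beta:=(\sigma(x_1),\sigma(x_2))^T-B_z$ satisfies

$$
\|\beta\|\le|x_1-z_1|+|x_2-z_2|\le2Ee^{-t/2}. \tag{9}
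$$

The remaining error $\eta=(x_3-z_3,\,w_1-w_1^*,\,w_2-w_2^*)^T$ obeys

$$
\dot\eta=F(B_z+\beta)\eta+(\beta^Tw^*,0,0)^T .
$$

By (7), (9) and variation of constants, $\|\eta(t)\|\le(1+4\|w^*\|)E$. Now rewrite the same equation as $\dot\eta=F(B_z)\eta+f$. Then

$$
\|f(t)\|\le\|\beta(t)\|\big(\|\eta(t)\|+\|w^*\|\big)\le C_1E(1+E)e^{-t/2},
$$

where $C_1$ depends only on $w^*$. Lemma 4.1 gives

$$
\|\eta(t)\|\le CEe^{-\lambda t}+CC_1E(1+E)\int_0^te^{-\lambda(t-s)}e^{-s/2}\,ds .
$$

Since $\lambda<\frac12$, this estimate and (9) imply (8). □

**Remark 4.3** The teacher need not start on its periodic orbit. Under (3), Theorems 3.5 and 4.2 together show that learning succeeds for every $z_0\notin\mathcal W^s(0)$.

## 5 Comments on the original statements

Nothing in this section is used in the proofs above.

**Remark 5.1** Condition (6) allows $2w_2^*-w_1^*=8$. In that case $r=2$, and the complex eigenvalues $\pm i\nu$ are purely imaginary. Part (i) of Lemma 3.1 in Townley et al., and with it their hyperbolicity argument, therefore requires the strict inequality. Our proof of Theorem 3.5 does not use hyperbolicity, so it covers this boundary case.

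On the boundary, $\mathcal W^s(0)$ has to mean the set of points attracted to the origin, as it does here, and it is not a curve. To see this, put $c=1+\nu^2$. The left and right eigenvectors of $N$ for $\mu=1+i\nu$ are $\ell=(-2\bar\mu,\mu,1)$ and $q=(1,\mu,\mu^2)^T$. The system has no quadratic terms and $\sigma'''(0)=-2$, so its first Lyapunov coefficient (Kuznetsov (2004), Section 5.4) is

$$
\frac1{2\nu}\operatorname{Re}\frac{-2\mu\sum_i\ell_iq_i|q_i|^2}{\ell q}=-\frac{c(4c+5)}{\nu(c+8)}<0 .
$$

The third eigenvalue of $N-I$ is $-3$. Hence the origin is locally asymptotically stable.

**Remark 5.2** Theorem 4.1 of Townley et al. bounds the errors by $Me^{-\lambda t}$, with both constants described as independent of $x(0)$ and $w(0)$. Setting $t=0$ shows that the prefactor must depend on the initial error. Estimate (8) makes this dependence explicit. The rate is the same for all initial data of the learner, and the prefactor is uniform on bounded sets.

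## 6 Conclusions

For the 3-node network with weights satisfying (3), convergence to a periodic orbit follows from a linear comparison estimate, a bound on the duration of a swing, and the intermediate value theorem. The argument also shows that the limiting orbit is symmetric about the origin. Whenever the teacher approaches a nontrivial periodic orbit, exponential learning follows from a strict contraction over one period.

The oscillation proof uses the common decay rate and the oddness of the triggering function, so it is not a proof of the Poincaré-Bendixson theorem for general competitive systems. We have not addressed oscillation for $w_2^*<0$, uniqueness of the periodic orbit, or networks with more than three nodes.

## References

Hirsch M. W., (1988), 'Systems of differential equations which are competitive or cooperative III: Competing species', *Nonlinearity*, Vol. 1, pp. 51-71.

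Hirsch M. W., (1990), 'Systems of differential equations that are competitive or cooperative IV: Structural stability in three-dimensional systems', *SIAM J. Math. Anal.*, Vol. 21, pp. 1225-1234.

Kaplan J. L., J. A. Yorke, (1975), 'On the stability of a periodic solution of a differential delay equation', *SIAM J. Math. Anal.*, Vol. 6, pp. 268-282.

Katz R., G. Giordano, M. Margaliot, (2024), 'Convergence to periodic orbits in 3-dimensional strongly 2-cooperative systems', arXiv:2407.00461.

Katz R., G. Giordano, M. Margaliot, (2025), 'Instability of equilibrium and convergence to periodic orbits in strongly 2-cooperative systems', arXiv:2503.09155.

Kuznetsov Yu. A., (2004), *Elements of Applied Bifurcation Theory*, 3rd edition, Springer, New York.

Mallet-Paret J., H. L. Smith, (1990), 'The Poincaré-Bendixson theorem for monotone cyclic feedback systems', *J. Dynamics and Differential Equations*, Vol. 2, pp. 367-421.

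Morgan A. P., K. S. Narendra, (1977), 'On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$', *SIAM J. Control and Optimization*, Vol. 15, pp. 163-176.

Niu L., Y. Wang, (2018), 'Non-oscillation principle for eventually competitive and cooperative systems', arXiv:1809.10068.

Ruiz A., D. H. Owens, S. Townley, (1998), 'Existence, learning, and replication of periodic motions in recurrent neural networks', *IEEE Transactions on Neural Networks*, Vol. 9, pp. 651-661.

Smith H. L., (1995), *Monotone Dynamical Systems*, American Mathematical Society, Providence, Rhode Island.

Smith R. A., (1980), 'Existence of periodic orbits of autonomous ordinary differential equations', *Proc. Roy. Soc. Edinburgh Sect. A*, Vol. 85, pp. 153-172.

Sontag E. D., (2026), 'Some intuition for why cooperative systems "look 1-dimensional" and 2-cooperative systems "look 2-dimensional"', arXiv:2607.27176.

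Townley S., A. Ilchmann, M. G. Weiß, W. McClements, A. C. Ruiz, D. H. Owens, D. Prätzel-Wolters, (2000), 'Existence and learning of oscillations in recurrent neural networks', *IEEE Transactions on Neural Networks*, Vol. 11, pp. 205-214. Statements and their numbers are cited from the preprint of September 1998.
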